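# When total duality under perturbations forces strong duality and Hoffman bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed convex optimization problem, stable total duality is weaker than stable strong duality, which is weaker than the classical interiority condition. We study these properties in Banach spaces when they are required of the perturbed problems too. If the feasible perturbations of a convex lower semicontinuous problem are dense in an open set, the three properties are equivalent on that set. We then consider linear systems $Tx\le b$ in a Banach lattice $Y$, with no density or interiority hypothesis, assuming that $Y^*$ has order continuous norm or that $T$ is weakly compact. Stable total duality for all feasible $b$ is equivalent to stable strong duality for all feasible $b$, and to a global Hoffman error bound for each feasible $b$. The Hoffman constant can be chosen independently of $b$ in $c_0$ and in $\ell^q$, $1<q<\infty$, but not always in $C[-1,1]$.

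**Keywords.** Fenchel-Lagrange dual, total duality, (locally) Farkas-Minkowski condition, interiority condition, Hoffman bound, Banach lattice

**AMS subject classification (2020).** 49N15, 90C25, 90C34, 46B42

## 1 Introduction

Consider the convex optimization problem

$$(P)\qquad \inf_{\substack{x\in U,\\ g(x)\in -C}} f(x).$$

Boţ, Grad and Wanka [3, 4] characterized two properties of its Lagrange and Fenchel-Lagrange duals. *Stable strong duality* means that, after any linear change of the objective, the dual attains the primal value. It is equivalent to a closedness condition. *Stable total duality* asks this only when the primal problem has a solution. It is equivalent to a subdifferential formula, that is, to the validity of the Karush-Kuhn-Tucker conditions.

For fixed data the second property does not imply the first (see [3, Remark 16] and [7]). The first implies neither an interiority condition nor an error bound (see [2]). In sensitivity analysis, however, the constraints vary too. We ask how much of this hierarchy survives when multipliers are required to exist for the perturbed constraints. No bound on the multipliers is assumed.

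Our first answer concerns arbitrary convex problems in Banach spaces. Suppose that the feasible perturbations are dense in an open set. If stable total duality holds at each of them, then *every* perturbation in that set is feasible (Theorem 1). In this situation the classical interiority condition is therefore necessary. The result applies to the Lagrange dual and to the three Fenchel-Lagrange duals of [3].

Our second answer concerns linear systems $Tx\le b$ in a Banach lattice $Y$, whose feasible right-hand sides may form a nowhere dense set. Assume that $Y^*$ has order continuous norm or that $T$ is weakly compact. We prove that the existence of multipliers for all *solvable* linear programs with constraint operator $T$ implies strong duality for all *feasible* ones. It also implies the error bound

$$d\big(x,\{z:Tz\le b\}\big)\le\kappa_b\,\|(Tx-b)^+\|\qquad\forall x\in X$$

for each feasible $b$ (Theorem 2). This covers all bounded operators with values in $C(K)$ or in $L^q$, $1<q\le\infty$, and all Banach lattices $Y$ when $X$ is reflexive. For $Y=c_0$ and $Y=\ell^q$, $1<q<\infty$, one constant serves for all $b$ (Theorem 3), as in Hoffman's theorem for matrices [8].

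Several earlier results are close in spirit. Kurcyusz [9] related the nonexistence of multipliers to nonclosed ranges. Zowe and Kurcyusz [16] showed that a nonempty bounded multiplier set yields the regularity condition up to closure. Ernst and Théra [6] proved a necessity result for the interiority condition by varying the functions, whereas we fix the functions and only translate the data. Pataki [11] characterized strong duality for all linear objectives over nice cones in finite dimensions. Error bounds are known to correspond to *uniformly bounded* multipliers [5, 15]; see also [10] for abstract linear systems. To our knowledge, the passage from the mere existence of multipliers to the conclusions above is new.

Section 2 fixes the framework. Section 3 contains a uniform boundedness lemma for multipliers and the theorem on interiority. Section 4 treats Banach lattices and gives two limiting examples. Section 5 lists what remains open.

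## 2 Preliminaries

All primal spaces are real Banach spaces. We write $B_X$ for the closed unit ball of $X$ and $p(x)$ for the value of $p\in X^*$ at $x$. Convergence is in norm unless stated otherwise. For a convex set $A$, the symbols $\delta_A$, $\sigma_A$, $d(\cdot,A)$ and $N_A=\partial\delta_A$ denote its indicator function, support function, distance function and normal cone. The conjugate of a function $F$ is $F^*$, and $z^*\in\partial_\varepsilon F(z)$ means that $F(z)\in\mathbb R$ and $F(z')\ge F(z)+z^*(z'-z)-\varepsilon$ for all $z'$.

We use the following classical results of Brøndsted-Rockafellar, Ekeland, Moreau-Rockafellar and Robinson (see [13, 14]).

**Lemma 1.** *Let $F$ be a proper convex lower semicontinuous function on a Banach space $Z$.*

(a) *If $z^*\in\partial_\varepsilon F(z)$, there are $z_1$ and $z_1^*\in\partial F(z_1)$ with $\|z_1-z\|\le\sqrt\varepsilon$ and $\|z_1^*-z^*\|\le\sqrt\varepsilon$.*

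(b) *If $F$ is bounded below, $z\in\operatorname{dom}F$ and $\eta>0$, there is $z_1$ with $F(z_1)\le F(z)$ and $\partial F(z_1)\cap\eta B_{Z^*}\ne\emptyset$.*

(c) *If $H:Z\to\mathbb R$ is convex and continuous, then $\partial(F+H)=\partial F+\partial H$ and $\inf(F+H)=\max_{z^*}\{-F^*(z^*)-H^*(-z^*)\}$.*

(d) *Let $G\subseteq X\times E$ be closed and convex, with bounded projection on $X$. Then its projection on $E$ has the same interior as the closure of that projection.*

Let $E$ be a Banach space and let $\Phi:X\times E\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. The *feasible perturbations* form the convex set

$$\mathcal F=\{y\in E:\Phi(x,y)<+\infty\text{ for some }x\in X\}.$$

For $y\in\mathcal F$ and $p\in X^*$ consider

$$(P_{p,y})\quad\inf_{x\in X}\{\Phi(x,y)-p(x)\},\qquad\qquad (D_{p,y})\quad\sup_{\lambda\in E^*}\{\lambda(y)-\Phi^*(p,\lambda)\}.$$

There is *stable strong duality at $y$* if, for every $p$, the two values coincide and the supremum is attained. There is *stable total duality at $y$* if this holds whenever $(P_{p,y})$ has a solution. By the equality case of the Young-Fenchel inequality, the latter means

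$$p\in\partial\Phi(\cdot,y)(x)\ \Longrightarrow\ (p,\lambda)\in\partial\Phi(x,y)\text{ for some }\lambda\in E^*.\tag{1}$$

We call such a $\lambda$ a *multiplier*. The interiority condition $y\in\operatorname{int}\mathcal F$ implies stable strong duality at $y$ [14, Theorem 2.7.1].

To recover the setting of [3], let $U\subseteq X$ be closed and convex, let $C\subseteq Y$ be a closed convex cone, and let $f$ be proper, convex and lower semicontinuous. Let $g:X\to Y\cup\{\infty_Y\}$ have a closed convex $C$-epigraph $\operatorname{epi}_C(g)$. Put $\mathcal A=U\cap g^{-1}(-C)$ and assume $\mathcal A\cap\operatorname{dom}f\ne\emptyset$. For $\lambda$ in the dual cone $C^*$, the function $(\lambda g)$ equals $\lambda\circ g$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. The conditions of [3] are

$$(C_1)\qquad \operatorname{epi}f^*+\operatorname{epi}\sigma_U+\bigcup_{\lambda\in C^*}\operatorname{epi}(\lambda g)^*\ \text{ is weak}^*\text{ closed},$$

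$$(GBCQ_1)\qquad\partial(f+\delta_{\mathcal A})(x)=\partial f(x)+N_U(x)+\bigcup_{\substack{\lambda\in C^*,\\(\lambda g)(x)=0}}\partial(\lambda g)(x)\quad\forall x\in\mathcal A\cap\operatorname{dom}f,$$

and their variants in which some functions are added before conjugating or subdifferentiating. Index $2$ groups $\delta_U$ with $(\lambda g)$, and index $3$ groups $\delta_U$ with $f$. We use index $0$ for the Lagrange case [4], where all three are grouped.

Define

$$\Phi_1(x;u,v,b)=f(x+u)+\delta_U(x)+\delta_{\operatorname{epi}_C(g)}(x+v,b).$$

Let $\Phi_2$, $\Phi_3$ and $\Phi_0$ be its restrictions to $v=0$, to $u=0$ and to $u=v=0$, respectively, and let $\mathcal F_i$ be the set of feasible perturbations of $\Phi_i$. These functions generate the three Fenchel-Lagrange duals and the Lagrange dual. By [3, Theorems 1–3 and 8] and [4], stable strong duality for $\Phi_i$ at a feasible perturbation is equivalent to $(C_i)$ for the data $f(\cdot+u)$, $U$, $g(\cdot+v)-b$. Stable total duality is equivalent to $(GBCQ_i)$ for these data.

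## 3 Total duality and the interiority condition

The following lemma underlies both main theorems. It finds a point near which *all* approximate multipliers are bounded above in feasible directions.

**Lemma 2.** *Let $O\subseteq E$ be an open set meeting $\mathcal F$, and assume stable total duality at every point of $\mathcal F\cap O$. Then there are $(x_0,y_0)\in X\times O$, $(p_0,\lambda_0)\in\partial\Phi(x_0,y_0)$ and $M>0$ with the following property. If $(p_n,\lambda_n)\in\partial_{\varepsilon_n}\Phi(x_0,y_0)$ is a bounded sequence, $\varepsilon_n\to0$ and $p_n\to p_0$, then for each sufficiently large $n$ there is $y_n\in\mathcal F\cap O$ such that*

$$\lambda_n(y-y_n)\le M\|y-y_n\|\qquad\forall y\in\mathcal F.\tag{2}$$

**Proof.** *Step 1: some multipliers are locally bounded.* Equip

$$\Gamma=\{(x,y,\Phi(x,y),p):y\in O,\ p\in\partial\Phi(\cdot,y)(x)\}\subseteq X\times E\times\mathbb R\times X^*$$

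with the metric of the maximum norm. It is nonempty by Lemma 1(a). Let $\Gamma_m$ consist of the points of $\Gamma$ having a multiplier of norm at most $m$. By weak$^*$ compactness $\Gamma_m$ is closed in $\Gamma$, and by (1) these sets cover $\Gamma$.

We claim that some $\Gamma_m$ has nonempty interior in $\Gamma$. Since $\Gamma$ need not be complete, we argue directly. If the claim fails, we can choose inductively points $\gamma_k=(x_k,y_k,t_k,p_k)\in\Gamma$ with multipliers $\lambda_k$, and nested closed balls $B_k$ of the ambient space, with centers $\gamma_k$ and radii $r_k>0$, such that

$$B_k\cap\Gamma_k=\emptyset,\qquad r_k(1+\|\lambda_k\|)\le1/k.$$

We also arrange that the projection of $B_1$ on $E$ lies in $O$. Let $\gamma=(x,y,t,p)$ be the common point of these balls. Then $\lambda_k(y-y_k)\to0$, so for every $x'\in X$

$$\Phi(x',y)\ge t_k+p_k(x'-x_k)+\lambda_k(y-y_k)\longrightarrow t+p(x'-x).$$

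Lower semicontinuity gives $\Phi(x,y)\le t$. Hence $\gamma\in\Gamma$, although $\gamma$ belongs to no $\Gamma_k$. This proves the claim. Fix a nonempty relatively open set $V\subseteq\Gamma$ contained in some $\Gamma_m$.

*Step 2: all multipliers on $V$ are bounded in feasible directions.* Let $\gamma=(x,y,\Phi(x,y),p)\in V$ and let $\lambda$ be any of its multipliers. We show that

$$\lambda(h)\le m\|h\|\quad\text{whenever }y+h\in\mathcal F.\tag{3}$$

Suppose that $h$ violates (3). Choose $\eta>0$ such that $V$ contains all points of $\Gamma$ within distance $3\eta$ of $\gamma$. For $0<\tau<1$ put

$$F_\tau(u)=\Phi(u,y+\tau h)-\Phi(x,y)-p(u-x)+\eta\|u-x\|.$$

Then $F_\tau(u)\ge\tau\lambda(h)+\eta\|u-x\|\ge\eta\|u-x\|$. Moreover $\inf F_\tau\to0$ as $\tau\downarrow0$, by convexity along a segment joining $(x,y)$ to a point $(\tilde x,y+h)\in\operatorname{dom}\Phi$.

Lemma 1(b) and (c) give points $u_\tau$ with $F_\tau(u_\tau)\to0$ and functionals

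$$p_\tau=p-\eta(j_\tau+k_\tau)\in\partial\Phi(\cdot,y+\tau h)(u_\tau),$$

where $j_\tau,k_\tau\in B_{X^*}$ and $j_\tau(u_\tau-x)=\|u_\tau-x\|$. In particular, $p_\tau(x-u_\tau)\ge p(x-u_\tau)$.

We have $u_\tau\to x$, $\Phi(u_\tau,y+\tau h)\to\Phi(x,y)$ and $\|p_\tau-p\|\le2\eta$. For small $\tau$ the corresponding point of $\Gamma$ thus lies in $V$ and has a multiplier of norm at most $m$. Consequently,

$$\begin{aligned}\Phi(x,y)&\ge\Phi(u_\tau,y+\tau h)+p(x-u_\tau)-\tau m\|h\|\\&\ge\Phi(x,y)+\tau\big(\lambda(h)-m\|h\|\big),\end{aligned}$$

a contradiction.

*Step 3: approximate multipliers.* Choose $(x_0,y_0,\Phi(x_0,y_0),p_0)\in V$ with a multiplier $\lambda_0$, and put $M=m+1$. Given a sequence as in the statement, Lemma 1(a) yields $(p_n',\lambda_n')\in\partial\Phi(x_n,y_n)$ with $(x_n,y_n)\to(x_0,y_0)$, $p_n'\to p_0$ and $\lambda_n'-\lambda_n\to0$. These subgradients are bounded and $\Phi$ is lower semicontinuous, so $\Phi(x_n,y_n)\to\Phi(x_0,y_0)$. For large $n$ we can apply (3) to $\lambda_n'$, and (2) follows. □

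**Theorem 1.** *Let $X$ and $E$ be Banach spaces, let $\Phi:X\times E\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $O\subseteq\operatorname{cl}\mathcal F$ be a nonempty open subset of $E$. The following statements are equivalent:*

(i) *there is stable total duality at every $y\in\mathcal F\cap O$;*

(ii) *there is stable strong duality at every $y\in\mathcal F\cap O$;*

(iii) $O\subseteq\mathcal F$.

**Proof.** Only (i)$\Rightarrow$(iii) needs proof. Take $x_0,y_0,p_0,\lambda_0,M$ from Lemma 2. It suffices to show $y_0\in\operatorname{int}\mathcal F$, because convexity then gives $\operatorname{int}\mathcal F=\operatorname{int}\operatorname{cl}\mathcal F\supseteq O$.

Assume the contrary, fix $L>M+\|\lambda_0\|$, and define

$$\psi(x,y)=\Phi(x,y)-\Phi(x_0,y_0)-p_0(x-x_0)-\lambda_0(y-y_0)\ge0,$$

$$h_n(y)=\inf_{x\in X}\Big\{\psi(x,y)+\tfrac1n\|x-x_0\|\Big\}.$$

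The function $h_n$ is convex and nonnegative, and $h_n(y_0)=0$. The closed convex set $\{(x,y):\psi(x,y)+\|x-x_0\|/n\le1\}$ has bounded projection on $X$. Its projection on $E$ lies between $\{h_n<1\}$ and $\mathcal F$. By Lemma 1(d), there is $\tilde y_n\notin\operatorname{cl}\{h_n<1\}$ with $\|\tilde y_n-y_0\|<1/n$.

The lower semicontinuous hull of $h_n$ is at least $1$ at $\tilde y_n$. Hence $h_n$ has a continuous affine minorant $a_n$ with $a_n(\tilde y_n)>1/2$. Since $a_n(y_0)\le0$, its linear part $\xi_n$ satisfies

$$\|\xi_n\|>n/2,\qquad a_n(y_0)>-\|\xi_n\|/n.$$

For $n\ge2L$ the function $La_n/\|\xi_n\|$ is also a minorant of $h_n$, because $h_n\ge0$. With $\mu_n=L\xi_n/\|\xi_n\|$ we obtain

$$\psi(x,y)+\tfrac1n\|x-x_0\|\ge\mu_n(y-y_0)-\tfrac Ln\qquad\forall(x,y)\in X\times E.$$

By Lemma 1(c), there is $q_n\in\frac1nB_{X^*}$ such that

$$(p_0+q_n,\lambda_0+\mu_n)\in\partial_{L/n}\Phi(x_0,y_0).$$

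Apply (2) to this sequence. As $\mathcal F$ is dense near $y_n\in O$, we get $\|\lambda_0+\mu_n\|\le M$ for large $n$. This contradicts $\|\mu_n\|=L$. □

For the four duals of $(P)$ the theorem reads as follows.

**Corollary 1.** *Let $i\in\{0,1,2,3\}$ and assume $0\in\operatorname{int}\operatorname{cl}\mathcal F_i$. The following statements are equivalent:*

(i) *$(GBCQ_i)$ holds for all sufficiently small perturbations in $\mathcal F_i$;*

(ii) *$(C_i)$ holds for all sufficiently small perturbations in $\mathcal F_i$;*

(iii) $0\in\operatorname{int}\mathcal F_i$.

For $i=0$, statement (iii) is the classical condition $0\in\operatorname{int}\big(g(U\cap\operatorname{dom}f\cap\operatorname{dom}g)+C\big)$. Taking instead $\Phi(x,y)=f(x)+h(x+y)$ and $O=X$ gives a converse to the subdifferential sum rule.

**Corollary 2.** *Let $f,h$ be proper convex lower semicontinuous functions on a Banach space $X$, with $\operatorname{dom}h-\operatorname{dom}f$ dense. Then $\partial\big(f+h(\cdot+y)\big)=\partial f+\partial h(\cdot+y)$ holds for every $y\in\operatorname{dom}h-\operatorname{dom}f$ if and only if $\operatorname{dom}h-\operatorname{dom}f=X$.*

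**Remark 1.** One perturbation is not enough. Let $f=h=\delta_K$, where $K$ is the cone of nonincreasing sequences in $\ell^2$. There is stable strong duality at $y=0$, while $K-K$ is a proper dense subspace. By Theorem 1, the sum rule fails for a dense set of feasible translations.

## 4 Total duality for linear inequalities in Banach lattices

Let $Y$ be a Banach lattice with positive cone $Y_+$, and let $T:X\to Y$ be a bounded linear operator. We take $U=X$, $C=Y_+$ and $g=T-b$, and put

$$\mathcal A_b=\{x\in X:Tx\le b\}.$$

We call $b$ *feasible* if $\mathcal A_b\neq\emptyset$. For $f=0$ the conditions of Section 2 become

$$(GBCQ)_b\qquad N_{\mathcal A_b}(x)=\{T^*\lambda:\lambda\in Y_+^*,\ \lambda(b-Tx)=0\}\quad\forall x\in\mathcal A_b,$$

$$(CCCQ)_b\qquad\{(T^*\lambda,\lambda(b)+r):\lambda\in Y_+^*,\ r\ge0\}\ \text{ is weak}^*\text{ closed}.$$

These are the locally Farkas-Minkowski and Farkas-Minkowski properties of the system. By translation, $(GBCQ)_b$ holds for all feasible $b$ if and only if

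$$(K)\qquad N_{\mathcal A_s}(0)=\{T^*\lambda:\lambda\in Y_+^*,\ \lambda(s)=0\}\qquad\forall s\in Y_+.$$

We shall use the hypothesis

$$(H)\qquad Y^*\text{ has order continuous norm, or }T\text{ is weakly compact}.$$

It enters only through the following known result [1, Theorems 4.19 and 4.37].

**Lemma 3.** *Assume $(H)$. For each $\mu\in Y_+^*$ and $\varepsilon>0$ there is $w\in Y_+$ such that $\mu\big((|Tx|-w)^+\big)\le\varepsilon$ for all $x\in B_X$. Consequently, $\|T^*\rho\|\le\varepsilon+\rho(w)$ whenever $0\le\rho\le\mu$.*

Call $\mu\in Y_+^*$ *reduced* if $0\le\rho\le\mu$ and $T^*\rho=0$ imply $\rho=0$. For a matrix, this says that the rows used by $\mu$ are positively independent. Such sets of rows determine the Hoffman constant in [12].

**Lemma 4.** (a) *For every $\lambda\in Y_+^*$ there is a reduced $\mu\le\lambda$ with $T^*\mu=T^*\lambda$.*

(b) *If $\mu$ is reduced, then $\inf_{x\in X}\mu\big((w-Tx)^+\big)=0$ for every $w\in Y$.*

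**Proof.** (a) The set $\{\mu:0\le\mu\le\lambda,\ T^*\mu=T^*\lambda\}$ is weak$^*$ compact. By Zorn's lemma it has a minimal element, and this element is reduced.

(b) The function $\theta(y)=\inf_x\mu((y-Tx)^+)$ is sublinear, vanishes on $TX$ and satisfies $0\le\theta(y)\le\mu(y^+)$. By the Hahn-Banach theorem there is a linear $\rho\le\theta$ with $\rho(w)=\theta(w)$. Then $0\le\rho\le\mu$ and $T^*\rho=0$, so $\rho=0$. □

The next lemma is the main step. Its proof discards a part of the constraints, chosen by a category argument, so that the remaining ones can be tightened simultaneously. Lemma 2 is then applied to the remaining system.

**Lemma 5.** *Assume $(H)$ and $(K)$. There is no weak$^*$ null sequence of reduced functionals $\mu_n$ with $\|\mu_n\|=1$ and $\|T^*\mu_n\|\to0$.*

**Proof.** Suppose that $(\mu_n)$ is such a sequence. Choose $a_n\in Y_+\cap B_Y$ with $\mu_n(a_n)\ge1/2$. By Lemma 3 there are $w_n\ge a_n$ with

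$$\|T^*\rho\|\le\tfrac1n+\rho(w_n)\qquad\text{for }0\le\rho\le\mu_n.\tag{4}$$

For $m\ge1$ let $G_m$ be the set of all $x\in X$ for which there are $n\ge m$, $t>0$ and $0\le\nu\le\mu_n$ such that

$$\|\mu_n-\nu\|<\tfrac1m,\qquad\nu\big((w_n-tTx)^+\big)<\tfrac1m.\tag{5}$$

This set is open.

*Step 1: $G_m$ is dense.* Fix $\hat x\in X$ and put $s=(T\hat x)^-$. We have $-\mu_n\in\partial_{\mu_n(s)}\delta_{Y_+}(s)$ and $\mu_n(s)\to0$. By Lemma 1(a) there are $s_n\in Y_+$ and $\mu_n'\in Y_+^*$ with

$$s_n\to s,\qquad\mu_n'-\mu_n\to0,\qquad\mu_n'(s_n)=0.$$

Choose a subsequence with $\sum_j\|s-s_{n_j}\|<\infty$, and put

$$\nu_j=\mu_{n_j}\wedge\mu'_{n_j},\qquad r_k=\Big(s-\sum_{j\ge k}|s-s_{n_j}|\Big)^+.$$

Then $\|\mu_{n_j}-\nu_j\|\to0$, $0\le r_k\le s$ and $r_k\to s$. For $k\le j$ we have $r_k\le s_{n_j}$, hence $\nu_j(r_k)=0$.

By Lemma 4(b), choose $u_j\in X$ with $\mu_{n_j}\big((w_{n_j}-Tu_j)^+\big)<1/(2m)$. Set

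$$\theta_j=\frac1{j(1+\|u_j\|)},\qquad\alpha_k=2^{-k}\min_{j\le k}\frac{\theta_j}j,\qquad b=\sum_{k\ge1}\alpha_kr_k.$$

Then $b\ge0$ and $\nu_j(b)\le\|s\|\sum_{k>j}\alpha_k\le\|s\|\theta_j/j$.

By $(K)$, each $p\in N_{\mathcal A_b}(0)$ equals $T^*\lambda$ for some $\lambda\ge0$ with $\lambda(b)=0$. Such a $\lambda$ vanishes at every $r_k$, hence at $s$, and so $p(-\hat x)\le\lambda(s)=0$. By the bipolar theorem, $-\hat x$ lies in the closed cone generated by $\mathcal A_b$. Thus there are points $x'$ arbitrarily close to $\hat x$ with $(Tx')^-\le Rb$ for some $R>0$. For such a point,

$$\nu_j\Big(\big(w_{n_j}-\theta_j^{-1}T(x'+\theta_ju_j)\big)^+\Big)\le\frac1{2m}+\frac{R\,\nu_j(b)}{\theta_j}\le\frac1{2m}+\frac{R\|s\|}j.$$

Hence $x'+\theta_ju_j\in G_m$ for large $j$. Since $\theta_ju_j\to0$, the set $G_m$ is dense.

*Step 2: discarding constraints.* By Baire's theorem there is $\bar x\in\bigcap_mG_m$. Put $e=(T\bar x)^+$, $v=(T\bar x)^-$ and

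$$\Lambda=\{\lambda\in Y_+^*:\lambda(v)=0\},\qquad C'=\{y\in Y:\lambda(y)\ge0\ \ \forall\lambda\in\Lambda\}.$$

Let $\Phi(x,y)=\delta_{C'}(y-Tx)$. Its feasible perturbations form the convex cone $\mathcal F=TX+C'$.

We check (1) for $\Phi$. Let $s=y-Tx\in C'$. Since $\Lambda$ contains the order interval $[0,\lambda]$ together with $\lambda$,

$$\lambda(s^-)=\sup\{-\rho(s):0\le\rho\le\lambda\}=0\qquad\forall\lambda\in\Lambda.$$

It follows that $Tu\le s^++v$ implies $s-Tu\in C'$. Every $p\in\partial\Phi(\cdot,y)(x)$ therefore belongs to $N_{\mathcal A_{s^++v}}(0)$. By $(K)$, $p=T^*\lambda$ with $\lambda\ge0$ and $\lambda(s^++v)=0$. Thus $\lambda\in\Lambda$ and $\lambda(s)=0$, which gives $(p,-\lambda)\in\partial\Phi(x,y)$.

*Step 3: the contradiction.* For each $m$ take $n,t,\nu$ satisfying (5) at $\bar x$. Let $\pi_m$ be the positive linear functional given by

$$\pi_m(y)=\sup_{k\ge1}\nu(y\wedge ke),\qquad y\in Y_+.$$

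It satisfies $0\le\pi_m\le\nu\le\mu_n$, agrees with $\nu$ on the ideal generated by $e$, and vanishes at $v$. So $\pi_m\in\Lambda$, and $(\pi_m)$ is bounded and weak$^*$ null. Since $(\nu-\pi_m)(e)=0$,

$$(\nu-\pi_m)(w_n)\le\nu\big((w_n-te)^+\big)<\tfrac1m.$$

Together with (4) and (5), this gives

$$\|T^*\pi_m\|\le\|T^*\mu_n\|+\frac{\|T\|+2}m\longrightarrow0.$$

Put $z_m=a_n\wedge te$. Then $\|z_m\|\le1$ and

$$\pi_m(z_m)=\nu(a_n)-\nu\big((a_n-te)^+\big)\ge\tfrac12-\tfrac2m.$$

Also $tT\bar x-z_m=(te-z_m)-tv\in C'$, so $-z_m\in\mathcal F$.

Apply Lemma 2 to $\Phi$ with $O=Y$, obtaining $x_0,y_0,p_0,\lambda_0,M$. Fix $L>2(M+\|\lambda_0\|)$. As $\pi_m\in\Lambda$,

$$(p_0+LT^*\pi_m,\ \lambda_0-L\pi_m)\in\partial_{\varepsilon_m}\Phi(x_0,y_0),\qquad\varepsilon_m=L\pi_m(y_0-Tx_0)\to0.$$

Since $\mathcal F$ is a convex cone, we may take $y=y_m-z_m$ in (2). For large $m$ this yields $L(\frac12-\frac2m)-\|\lambda_0\|\le M$, contrary to the choice of $L$. □

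We also need the familiar passage from bounded multipliers to an error bound (cf. [5, 15]).

**Lemma 6.** *Let $b$ be feasible. Suppose that for all $z\in\mathcal A_b$ and $p\in N_{\mathcal A_b}(z)$ there is $\lambda\ge0$ with $T^*\lambda=p$, $\lambda(b-Tz)=0$ and $\|\lambda\|\le\kappa\|p\|$. Then $d(x,\mathcal A_b)\le\kappa\|(Tx-b)^+\|$ for all $x\in X$.*

**Proof.** Let $0<\eta<1$. Lemma 1(b) and (c), applied to $\|x-\cdot\|+\delta_{\mathcal A_b}$, give $z\in\mathcal A_b$ and $p\in N_{\mathcal A_b}(z)$ with $\|p\|\le1+\eta$ and $p(x-z)\ge(1-\eta)\|x-z\|$. Hence

$$(1-\eta)\,d(x,\mathcal A_b)\le p(x-z)=\lambda(Tx-b)\le\kappa(1+\eta)\|(Tx-b)^+\|.$$

Let $\eta\downarrow0$. □

**Theorem 2.** *Let $T$ be a bounded linear operator from a Banach space $X$ to a Banach lattice $Y$. Assume that $Y^*$ has order continuous norm or that $T$ is weakly compact. The following statements are equivalent:*

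(i) *$(GBCQ)_b$, that is, stable total duality, holds for every feasible $b$;*

(ii) *$(CCCQ)_b$, that is, stable strong duality, holds for every feasible $b$;*

(iii) *for every feasible $b$ there is $\kappa_b>0$ such that*

$$d(x,\mathcal A_b)\le\kappa_b\|(Tx-b)^+\|\qquad\forall x\in X.\tag{6}$$

**Proof.** "(iii)$\Rightarrow$(ii)" Let $\sigma_{\mathcal A_b}(p)<+\infty$. By (6),

$$p(x)\le\sigma_{\mathcal A_b}(p)+\kappa_b\|p\|\,\|(Tx-b)^+\|\qquad\forall x\in X.$$

Since $\|y^+\|=\max\{\lambda(y):\lambda\in Y^*_+\cap B_{Y^*}\}$, Lemma 1(c) on $X\times Y$ provides $\lambda\ge0$ with $p(x)\le\sigma_{\mathcal A_b}(p)+\lambda(Tx-b)$ for all $x$. Thus $T^*\lambda=p$ and $\lambda(b)\le\sigma_{\mathcal A_b}(p)$. The cone in $(CCCQ)_b$ therefore equals $\operatorname{epi}\sigma_{\mathcal A_b}$, which is weak$^*$ closed.

"(ii)$\Rightarrow$(i)" This follows from the definitions.

"(i)$\Rightarrow$(iii)" After a translation we may assume $b\ge0$. Let $J$ be the closed ideal of $Y$ generated by the convex set of slacks

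$$S=\{b-Tz:z\in\mathcal A_b\}\subseteq Y_+,$$

and let $X_0=T^{-1}(J)$. Then $b\in J$ and $\mathcal A_b\subseteq X_0$.

*Step 1: there is $c_1>0$ such that*

$$d(x,X_0)\le c_1\,d\big((Tx)^+,J\big)\qquad\forall x\in X.\tag{7}$$

Otherwise, by homogeneity, there are $x_n$ with $d(x_n,X_0)=n$ and $d((Tx_n)^+,J)<1$. We can then find $s_n=b-Tz_n\in S$ and $R_n>0$ with $\|((Tx_n)^+-R_ns_n)^+\|<1$. Choose $\theta_n>0$ with $\sum\theta_n=1$ and $\sum\theta_n\|z_n\|<\infty$, and put $z=\sum\theta_nz_n\in\mathcal A_b$.

Every $p\in X_0^\perp$ is normal to $\mathcal A_b$ at $z$. By (i), $p=T^*\lambda$ with $\lambda\ge0$ and $\lambda(\sum\theta_ns_n)=0$. Hence $\lambda(s_n)=0$ and $p(x_n)\le\lambda((Tx_n)^+)\le\|\lambda\|$ for all $n$. Applying this also to $-p$, we see that $(x_n)$ is weakly bounded in $X/X_0$. This contradicts the uniform boundedness principle.

*Step 2: the restriction $T_0:X_0\to J$ satisfies $(H)$ and $(K)$.* Weak compactness passes to $T_0$. Order continuity passes to $J^*$, which is lattice isometric to a band of $Y^*$.

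If $s\in J_+$ and $Tx\le s$, then $(Tx)^+\in J$, so $x\in X_0$ by (7). Thus $T$ and $T_0$ define the same set $\mathcal A_s$. To obtain $(K)$ for $T_0$, extend a normal functional from $X_0$ to $X$, apply $(K)$ for $T$, and restrict the multiplier to $J$.

*Step 3: there is $c_2>0$ such that*

$$\|\mu\|\le c_2\big(\|T_0^*\mu\|+\mu(b)\big)\quad\text{for every }\mu\in J_+^*\text{ reduced for }T_0.\tag{8}$$

Otherwise there are reduced $\mu_n$ of norm one with $T_0^*\mu_n\to0$ and $\mu_n(b)\to0$. Then $\mu_n(s)\to0$ for every $s\in S$. Being positive and bounded, $(\mu_n)$ tends to zero pointwise on $J$. This contradicts Lemma 5 for $T_0$.

*Step 4: the error bound.* Let $z\in\mathcal A_b$ and let $p\in X_0^*$ be normal to $\mathcal A_b$ at $z$. By Step 2 and Lemma 4(a), $p=T_0^*\mu$ for a reduced $\mu$ with $\mu(b-Tz)=0$. By (8),

$$\|\mu\|\le c_2\big(\|p\|+p(z)\big).$$

Suppose that there is $c_3\geq0$ with

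$$p(z)\le c_3\|p\|\quad\text{for all such }z\text{ and }p.\tag{9}$$

Lemma 6 for $T_0$ then gives (6) for $x\in X_0$, with the constant $c=c_2(1+c_3)$. For arbitrary $x\in X$ put $r(x)=\|(Tx-b)^+\|$. Since $0\le(Tx)^+-(Tx-b)^+\le b\in J$, inequality (7) gives $d(x,X_0)\le c_1r(x)$. The function $r$ is $\|T\|$-Lipschitz, so

$$d(x,\mathcal A_b)\le\big(c_1+c(1+c_1\|T\|)\big)\,r(x).$$

It remains to verify (9). If $b=0$, then $p(z)=\mu(b)=0$. This proves (6) for $b=0$, with some constant $\kappa_0$. For general $b\ge0$ we have $\mathcal A_0\subseteq X_0$ and $z+\mathcal A_0\subseteq\mathcal A_b$, so $p\le0$ on $\mathcal A_0$. Therefore

$$p(z)\le\|p\|\,d(z,\mathcal A_0)\le\kappa_0\|p\|\,\|(Tz)^+\|\le\kappa_0\|b\|\,\|p\|,$$

which is (9). □

Statement (i) involves only linear programs that have a solution. It nevertheless gives duality for convex programs that may have none.

**Corollary 3.** *Assume $(H)$ and statement* (i) *of Theorem 2. Let $b$ be feasible and let $f$ be proper, convex and lower semicontinuous, and finite and continuous at some point of $\mathcal A_b$. Then $\inf_{x\in\mathcal A_b}f(x)$ is in stable strong duality with its Lagrange dual and its three Fenchel-Lagrange duals.*

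**Proof.** The cone in $(CCCQ)_b$ equals $\operatorname{epi}\sigma_{\mathcal A_b}$. By continuity, $\operatorname{epi}f^*+\operatorname{epi}\sigma_{\mathcal A_b}=\operatorname{epi}(f+\delta_{\mathcal A_b})^*$ [14, Theorem 2.8.7]. Hence $(C_1)$ holds, and it implies $(C_0)$, $(C_2)$ and $(C_3)$ [3, Section 3]. □

**Remark 2.** The statements of Theorem 2 do not force interiority. Let $R:X\to L^2[0,1]$ be bounded, linear and surjective, and let $T=(R,-R)$. Truncation and the open mapping theorem give (6) for the constraints $-b_2\le Rx\le b_1$. The feasible right-hand sides form the nowhere dense set $\{(b_1,b_2):b_1+b_2\ge0\}$.

In the following sequence spaces the dependence of the constant on $b$ disappears.

**Theorem 3.** *Let $Y=c_0$ or $Y=\ell^q$ with $1<q<\infty$. The statements of Theorem 2 hold if and only if there is one constant $\kappa$ such that $d(x,\mathcal A_b)\le\kappa\|(Tx-b)^+\|$ for all $x\in X$ and all feasible $b$.*

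**Proof.** Only necessity needs proof, so assume $(K)$. By Lemmas 4(a) and 6 it suffices to find $\kappa$ with $\|\mu\|\le\kappa\|T^*\mu\|$ for all reduced $\mu$. If there is none, take reduced $\mu_n$ of norm one with $T^*\mu_n\to0$. We may assume that they converge weak$^*$ to some $\mu\ge0$. Then $T^*\mu=0$, and $\mu\ne0$ by Lemma 5.

Let $W$ be the support of $\mu$, and let $Z\subseteq Y^*$ be the subspace of sequences supported in $W$. A finitely supported element of $Z_+$ is dominated by a multiple of some $\mu_n$, so it is reduced. Since $\mu$ is not reduced, $W$ is infinite.

Choose $s\in Y_+$ with support $\mathbb N\setminus W$. If $Tx\le s$, then $Tx\le0$ on $W$ and $\mu(Tx)=0$, so $Tx=0$ on $W$. Thus $-T^*\zeta\in N_{\mathcal A_s}(0)$ for every $\zeta\in Z$. By $(K)$ there is $\lambda\in Z_+$ with $T^*(\zeta+\lambda)=0$. In other words,

$$Z=(Z\cap\ker T^*)-Z_+.$$

By Baire's theorem and Lemma 1(d), the elements of the unit ball of $Z$ have uniformly bounded decompositions of this form. Applied to the unit vectors, this gives a bounded family $\nu_k\in Z_+\cap\ker T^*$, $k\in W$, with $\nu_k(k)\ge1$.

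Along a subsequence, $\nu_k$ converges weak$^*$ to some $\nu\in Z_+\cap\ker T^*$. Since $0\le(\nu_k-\nu)^-\le\nu$, dominated convergence gives $\|(\nu_k-\nu)^-\|\to0$. Hence $\rho_k=(\nu_k-\nu)^+\in Z_+$ is weak$^*$ null, $T^*\rho_k\to0$, and $\|\rho_k\|\ge1-\nu(k)\to1$.

Replace $\rho_k$ by a finite truncation within distance $1/k$ and normalize. The resulting functionals are reduced and contradict Lemma 5. □

We close with two examples. The first shows that Theorem 2 fails for general closed convex ordering cones, even in $\mathbb R^4$. It also shows that (i)$\Rightarrow$(ii) in Theorem 1 fails without the density hypothesis.

**Example 1.** For $x\in\mathbb R^2$ and $t\in\mathbb R$ put

$$l_0(x,t)=-t-x_2,\qquad l_n(x,t)=\frac{2t}n-\frac{x_1}{n^2}-x_2\quad(n\ge1).$$

Let $Tx=(-x,0,0)\in\mathbb R^4$, and order $\mathbb R^4$ by

$$C=\{(x,r,t):t\ge0,\ r\ge0,\ r\ge l_0(x,t),\ r\ge l_n(x,t)/n\ \ \forall n\ge1\}.$$

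The defining functionals form a compact set and are positive at $(0,0,3,1)$. So $C^*$ consists of their finite nonnegative combinations. Up to translation, the feasible right-hand sides are $b=(0,0,r,t)$ with $r,t\ge0$. Stable total duality holds for each of them:

- If $r,t>0$, then $x=(0,2t)$ is a Slater point.
- If $t=0$, then $l_n=n^{-2}l_1+(1-n^{-2})l_0$. Finitely many inequalities suffice, and Farkas' lemma applies.
- If $t>0$ and $r=0$, every feasible $x$ has $x_2>0$, while $l_n\to-x_2$ locally uniformly. Near $x$, finitely many inequalities again suffice.

Now minimize $x_2$ for $r=0$, $t=1$. The points $(k,1/k)$, $k\ge1$, are feasible, so the value is $0$. A Lagrangian that is bounded below has zero coefficient of $x_1$, and hence uses no $l_n$ with $n\ge1$. The dual value is therefore $-1$.

The second example shows that Theorem 3 does not extend to all the lattices of Theorem 2.

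**Example 2.** Let $Y=C[-1,1]$ and let $X$ be its subspace of odd functions. Take a dense sequence of distinct points $t_k\in[-1,1]$ with $t_j\ne-t_k$ for all $j,k\geq1$. Put

$$c_k=2^{-k-1},\qquad\varphi(x)=\sum_kc_kx(t_k),\qquad Tx=x-\varphi(x)\mathbf 1.$$

For every $k$ and every neighborhood $V$ of $t_k$ there is $x\in X$ with

$$\|x\|=x(t_k)=1,\qquad x^+=0\text{ off }V,\qquad\sum_{j\ne k}c_j|x(t_j)|\le c_k/4.\tag{10}$$

For this function, $3c_k/4\le\varphi(x)\le5c_k/4$.

If $s\ge0$ and $s\ne0$, choose $k$ and $V$ with $\inf_Vs>0$. A small positive multiple of $x$ is then a Slater point for $\mathcal A_s$. For $s=0$, the estimate $\|(Tu)^+\|\ge\|u\|/2$ is an error bound, which gives $(CCCQ)_0$ as in Theorem 2. So $(K)$ holds, and with it all statements of Theorem 2.

Now take $x$ as in (10) and $b=x^+-\varphi(x)\mathbf 1$, so that $x\in\mathcal A_b$. For $u\in\mathcal A_b$ put $\beta=\varphi(u)-\varphi(x)$. Then $u\le x^++\beta\mathbf 1$, and evaluation at $0$ gives $\beta\ge0$. Hence

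$$\tfrac34c_k+\beta\le\varphi(u)\le c_k\|u\|+\tfrac14c_k+\tfrac12\beta,$$

so $d(0,\mathcal A_b)\ge1/2$. On the other hand, $\|(-b)^+\|\le5c_k/4$. Since $k$ is arbitrary, no constant serves for all $b$.

## 5 Conclusions and future research

In two broad situations, the distinction between total and strong duality disappears once the perturbed problems are taken into account. For convex lower semicontinuous problems in Banach spaces whose feasible perturbations are dense in an open set, both properties reduce there to the interiority condition. For linear inequalities in a Banach lattice, under $(H)$, both are equivalent to Hoffman error bounds for all feasible right-hand sides.

Three questions are not settled here. We do not know whether $(H)$ can be removed from Theorem 2; the main remaining case is an operator into $L^1$ that is not weakly compact. We do not know whether Theorem 3 holds in $L^q[0,1]$, $1<q<\infty$. Finally, Example 1 shows that some restriction on the ordering cone is needed, but we have not characterized all cones for which the equivalence of total and strong duality holds.
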